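# Best-Case Error Exponents For Distributed Location Estimation: A Square-Root Law And A Transition At Cauchy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ machines holds one sample from a translate of a known density. Jin [8] gives a one-shot protocol which, for a broad class of densities, estimates the translation with mean squared error $O(1/m)$ using $O(m)$ bits. We determine how far a favorable density can improve on this.

Let the parameter lie in $[0,1]$, let the message lengths be fixed with total at most $B$, and let the density be within a factor $1\pm\varepsilon$ of a Gaussian. We prove that every one-shot protocol has error at least $\exp(-C\sqrt B)$. We construct densities, depending on $B$, for which one-bit messages attain $\exp(-c\sqrt B)$. Near the Cauchy density the best exponent instead has order $\sqrt B\log B$, and we also find its order for heavier polynomial tails. With two rounds it has order $B/\log B$ in all these cases.

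For a fixed bounded density with a logarithmic moment, protocols with Jin's message lengths cannot beat $\exp(-o(\sqrt m))$. Every such rate is attained for infinitely many $m$ by a density satisfying Jin's hypotheses.

## 1 Problem Setup

When data is held by many machines, the accuracy of an estimate is limited both by the noise and by the number of bits sent. For noise with finite Fisher information, the error $1/m$ cannot be improved even by pooling the data. Continuous densities can be far more informative than this. We ask how much of that information can pass through short messages.

Machine $i\in\{1,\dots,m\}$ holds $X_i=\theta+Z_i$, where the $Z_i$ are i.i.d. with known density $f$ on $\mathbb R$. It sends a message $Y_i$ of $b_i\ge1$ bits to a coordinator, which outputs $\hat\theta$. The lengths are fixed in advance and satisfy $\sum_i b_i\le B$. When only $B$ is specified, the protocol may choose $m$.

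A protocol is *one-shot* if no machine sees another's message, and *sequential* if machine $i$ may see $Y_1,\dots,Y_{i-1}$. A *two-round* protocol is a sequential protocol with two groups of machines, in which the first group sees nothing and the second sees only the first group's messages. Our lower bounds allow public and private randomness. Our protocols use only private randomness, and we do not restrict computation.

The *risk* is $\sup_{\theta\in\Theta}\mathbb E|\hat\theta-\theta|^2$, with $\Theta=[0,1]$ unless stated otherwise. Logarithms are natural unless a base is shown.

We use a *reference density* $g$ that is even, continuous, positive, and nonincreasing on $[0,\infty)$. Either $g(x)\asymp(1+|x|)^{-1-\alpha}$ for some $\alpha>0$, or $g$ is standard normal, in which case we write $\alpha=\infty$. The Cauchy density has $\alpha=1$. Fix $\varepsilon\in(0,1)$ and let
$$\mathcal F=\{\text{densities } f:\ |f-g|\le\varepsilon g\}.$$
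Constants may depend on $g$ and $\varepsilon$. For a class of protocols, let $R(f,B)$ be the infimum of the risk with budget $B$. The *best-case exponent* is
$$\mathcal E(B)=\sup_{f\in\mathcal F}\log\frac1{R(f,B)}.$$
An upper bound on $\mathcal E(B)$ is a lower bound on the risk for every density in $\mathcal F$.

**Theorem 1.1.** *As $B\to\infty$, the following hold.*

*(a) For one-shot protocols,*
$$\mathcal E(B)\asymp\begin{cases}\sqrt B,&1<\alpha\le\infty,\\ \sqrt B\,\log B,&\alpha=1,\\ B^{\frac1{1+\alpha}}(\log B)^{-\frac{1-\alpha}{1+\alpha}},&0<\alpha<1.\end{cases}$$

*(b) If message lengths are bounded by a fixed constant, then $\mathcal E(B)\asymp\sqrt B$ for every $\alpha$, for both one-shot and sequential protocols.*

*(c) For both two-round and sequential protocols, $\mathcal E(B)\asymp B/\log B$ for every $\alpha$.*

Thus, when $\alpha>1$, risk $\delta$ requires $\Omega(\log^2(1/\delta))$ one-shot bits for every $f\in\mathcal F$. For some $f\in\mathcal F$, two rounds need only $O(\log(1/\delta)\log\log(1/\delta))$ bits.

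The densities we construct for Theorem 1.1 are continuous, but they depend on $B$. The next theorem treats a fixed density. Write $D(f)=I(\theta;X_1)$ for $\theta$ uniform on $[0,1]$.

**Theorem 1.2.** *(a) Fix any density with $D(f)<\infty$. Sequential protocols in which all but $O(\sqrt m)$ machines send $O(1)$ bits have risk at least $\exp(-o(\sqrt m))$.*

*(b) Fix $f\in\mathcal F$ with $\alpha>1$. One-shot protocols with budget $B$ have risk at least $\exp(-o(\sqrt B))$.*

*(c) Let $g$ be normal or Cauchy, and let $\tau(m)=o(\sqrt m)$. There is a continuous $f\in\mathcal F$ satisfying Jin's distributional hypotheses for which one-shot, one-bit protocols have risk at most $\exp(-c\sqrt m/\log^2m)$ for all large $m$, and at most $e^{-\tau(m)}$ for infinitely many $m$. This holds on the larger range $|\theta|\le\mathrm{poly}(m)$.*

Mutual information is at most the average divergence from any fixed distribution. Comparing with the Cauchy density gives
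$$D(f)\le\log\|f\|_\infty+\mathbb E\log\big(\pi(1+X_1^2)\big).$$
So $D(f)$ is finite whenever $f$ is bounded and $\mathbb E\log(1+|Z_1|)<\infty$, and it is uniformly bounded on $\mathcal F$.

## 2 Existing Literature

Braverman et al. [3] give a one-shot protocol for the Gaussian mean, which Jin [8] extends to more general densities. Cai and Wei [4] determine the Gaussian minimax rate for every allocation of bits. Kipnis and Duchi [9] study one-bit estimation for symmetric log-concave densities. Lau and Scarlett [10] and Miao [11] show that interaction is unnecessary for order-optimal one-bit mean estimation over classes defined by a moment bound. These works concern regular or least favorable noise, and their errors are eventually polynomial in $m$.

The bounds of Barnes et al. [1] require control of the score function, which $\mathcal F$ does not provide. The strongest earlier bounds we know that hold uniformly over $\mathcal F$ have the form $\exp(-O(B))$. One is the metric entropy bound of Duchi et al. [5, Proposition 1]. Xu and Raginsky [14] improve the constant in such exponents through strong data processing inequalities. Theorem 1.1 replaces the linear exponent by its correct order. Part (b) resembles the quadratic dependence on dimension in distributed distribution estimation [7], with $\log(1/\delta)$ in the role of dimension.

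Several of our tools are borrowed. Recovering a shift from random-frequency cosine bits appears in Ettinger and Høyer [6], and periodic quantizers with exponential accuracy appear in Boufounos [2]. The bounded product in Section 4 is due to Salem and Zygmund [13]. Xu and Raginsky [14] condition on an independent copy of the sample, and conditioning on a few observations also underlies correlation rounding [12].

Our main new step is in Section 5.2. We condition on the protocol's own responses to random translates of $\theta$. This replaces an exponential dependence on message length by a linear one.

## 3 Jin's Estimation Protocol

The protocol of [8] has two phases. First, $O(\log m)$ machines send $O(\log m)$ bits each, and the median of their reports locates $\theta$ roughly. Each remaining machine sends $O(1)$ random bits whose means are fractional parts of shifts of $X_i$. The coordinator then locally inverts $h(\theta)=\mathbb E[X_i-\lfloor X_i\rfloor]$, whose derivative is
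$$h'(\theta)=1-\sum_{j\in\mathbb Z}f(j-\theta).$$
These message lengths are covered by Theorem 1.2(a).

The distributional hypotheses are that $f$ is continuous, that $0$ is its unique median, that the series converges, and that $h'$ has finitely many zeros in $[0,1]$. The normal and Cauchy densities satisfy them, since by Poisson summation the series is a nonconstant real-analytic function.

A fractional part reveals the characteristic function of the data only at multiples of $2\pi$. Our protocol uses fractional parts at many unrelated scales.

## 4 Multi-Frequency Estimation Protocol

### 4.1 Frequencies and Decoding

Throughout Sections 4 and 6, $n$ is a number of frequencies and $N=100^n$.

**Lemma 4.1.** There is an absolute constant $\eta\in(0,1)$ such that, for all large $n$, there are $\omega_1,\dots,\omega_n\in[0,N]$ satisfying:

1. $|\sum_l\sigma_l\omega_l|\ge10^n$ for every nonzero $\sigma\in\{0,\pm1,\pm2\}^n$.
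2. $\sum_l(1-\cos\omega_lt)\ge\eta n$ whenever $1/N\le|t|\le N$.
3. $\cos\omega_l\le0$ for every $l$.

*Proof.* Draw the $\omega_l$ independently and uniformly from $\{\omega\in[0,N]:\cos\omega\le0\}$. Their density is at most $3/N$. For a fixed $\sigma$, property 1 fails with probability at most $6\cdot10^{-n}$. It therefore fails for some $\sigma$ with probability at most $6\cdot2^{-n}$.

Fix $t\in[1/N,N]$. If $1-\cos\omega_lt\le4\eta$, then $\omega_lt$ is within $\pi\sqrt{2\eta}$ of $2\pi\mathbb Z$. Since $Nt\ge1$, this has probability at most $70\sqrt\eta$. If the sum in property 2 is at most $2\eta n$, then at least half its terms are at most $4\eta$. This has probability at most $2^n(70\sqrt\eta)^{n/2}$.

The sum is $nN$-Lipschitz in $t$, so it suffices to exclude this event on an $(\eta/N)$-net of $[1/N,N]$. There is such a net with at most $2N^2/\eta$ points. For sufficiently small $\eta$, the union bound tends to zero. □

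Fix such frequencies for each large $n$. For nonempty $S\subseteq\{1,\dots,n\}$, define
$$\psi_S(x)=\operatorname{Im}\prod_{l\in S}\Big(1+\frac{\mathrm i\cos\omega_lx}{\sqrt{|S|}}\Big).$$
Then $|\psi_S|\le(1+1/|S|)^{|S|/2}<2$. Expanding the product writes $\psi_S$ as a sum of exponentials with frequencies $\sum_l\sigma_l\omega_l$, for nonzero $\sigma\in\{0,\pm1\}^S$. The absolute values of the coefficients sum to at most $2^{|S|}$. For $l\in S$, the coefficient at $\pm\omega_l$ is $1/(2\sqrt{|S|})$.

We will also use the following consequence of integration by parts. If $v$ is nonnegative, integrable and unimodal, then
$$\Big|\int v(x)e^{\mathrm i\omega x}dx\Big|\le\frac{2\|v\|_\infty}{|\omega|}.\tag{1}$$

Each of our protocols forms estimates $T_l$ of $e^{\mathrm i\omega_l\theta}$. Let $\Theta$ be an interval containing $0$, of length at most $N$. Let $\Gamma$ be the set of multiples of $\eta/(4N)$ in $\Theta$, so that $|\Gamma|\le N^3$ for large $n$. The coordinator outputs
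$$\hat\theta\in\arg\max_{t\in\Gamma}\ \operatorname{Re}\sum_lT_le^{-\mathrm i\omega_lt}.\tag{2}$$

**Lemma 4.2.** Let $\xi(t)=\operatorname{Re}\sum_l(T_l-e^{\mathrm i\omega_l\theta})e^{-\mathrm i\omega_lt}$. If $|\xi(t)|\le\eta n/4$ for all $t\in\Gamma$, then $|\hat\theta-\theta|<1/N$.

*Proof.* The objective equals $\sum_l\cos\omega_l(\theta-t)+\xi(t)$. At the grid point nearest $\theta$ it is at least $n-\eta n/2$. If $|t-\theta|\ge1/N$, it is at most $n-3\eta n/4$ by property 2. □

### 4.2 The One-Bit Protocol

Let $s_0$ be a large constant. For $s\ge s_0$, let $\psi^{(s)}$ be the function $\psi_{\{1,\dots,n\}}$ for $n=4^s$. Choose weights $a_s\ge1/(4s^2)$ with $\sum_sa_s\le1$. Let $\chi(z)=\max(0,1-|z-1|)$ and $\gamma=\varepsilon g(3)/4$. Define
$$u(z)=\gamma\chi(z)\sum_{s\ge s_0}a_s\psi^{(s)}(z),\qquad f(z)=g(z)+u(z)-u(z-1).\tag{3}$$

The perturbation $f-g$ is continuous, supported on $[0,3]$, bounded by $4\gamma$, and has integral zero. Hence $f\in\mathcal F$, and its unique median is $0$. By telescoping, $\sum_jf(z+j)=\sum_jg(z+j)$. Thus $f$ satisfies Jin's hypotheses when $g$ is normal or Cauchy. In fact, Jin's fractional-part bits have the same distribution under $f$ as under $g$.

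Let $\varphi(\omega)=\int f(z)e^{\mathrm i\omega z}dz$.

> **Data:** A level $s$, its $n=4^s$ frequencies, and one sample per machine.
>
> 1. Assign $q=\lfloor m/(2n)\rfloor$ machines to each pair $(l,r)\in\{1,\dots,n\}\times\{0,1\}$.
> 2. A machine assigned to $(l,r)$ sends a random sign with conditional mean $\cos(\omega_lX_i-r\pi/2)$.
> 3. The coordinator computes the group averages $\bar Y_{l,r}$, sets $T_l=(\bar Y_{l,0}+\mathrm i\bar Y_{l,1})/\varphi(\omega_l)$, and returns (2).
>
> **Algorithm:** One-Bit Multi-Frequency Protocol

**Theorem 4.1.** *There is a constant $C_0$, independent of the weights, such that if $n=4^s$ and $m\ge C_0n^2/a_s^2$, this protocol has risk at most $e^{-n}$ on $[-N/2,N/2]$.*

*Proof.* We first estimate $\int u(z)e^{\mathrm i\omega_lz}dz$. The term of $\psi^{(s)}$ with frequency $-\omega_l$ contributes $\gamma a_s/(2\sqrt n)$. The remaining frequencies are far from $-\omega_l$:

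- Those at level $s$ are at distance at least $10^n$, by property 1.
- Those at a level of size $n'\le n/4$ have magnitude at most $n'100^{n'}\le10^n/2$. They are at distance at least $10^n/2$.
- Those at a level of size $n'\ge4n$ have magnitude at least $10^{n'}\ge2N$. They are at distance at least $10^{n'}/2$.

By (1), their total contribution has magnitude at most $4\gamma5^{-n}$. Also, $g$ contributes $O(10^{-n})$ to $\varphi(\omega_l)$, and $|1-e^{\mathrm i\omega_l}|\ge\sqrt2$ by property 3. Since $a_s\ge1/(4s^2)$ and $s_0$ is large,
$$|\varphi(\omega_l)|\ge\frac{\sqrt2\,\gamma a_s}{2\sqrt n}-O(5^{-n})\ge\frac{\gamma a_s}{2\sqrt n}.$$

We have $\mathbb ET_l=e^{\mathrm i\omega_l\theta}$. So $\xi(t)$ is a sum of $2nq$ independent centered variables, each confined to an interval of length $4\sqrt n/(q\gamma a_s)$. For large $C_0$, Hoeffding's inequality gives
$$\Pr[|\xi(t)|>\eta n/4]\le2\exp(-ca_s^2m/n)\le2N^{-8}.$$
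By Lemma 4.2 and a union bound, the risk is at most $N^{-2}+N^2\cdot2N^{-5}\le e^{-n}$. □

**Corollary 4.1.** One-shot, one-bit protocols have $\mathcal E(B)\ge c\sqrt B$ for every $\alpha$, and Theorem 1.2(c) holds.

*Proof.* Since $\sum_s1/(4s^2)<1/2$, we may distribute an additional weight of $1/2$ freely. For the first claim, take $m=B$ and put this weight on the largest level with $4C_0\,16^s\le m$.

For the second, add weight $2^{-k-1}$ at level $s_k$, for $k\ge1$. Put $m_k=\lceil C_04^{k+1}16^{s_k}\rceil$. Since $\tau(m)=o(\sqrt m)$, we can choose $s_1<s_2<\cdots$ so that $\tau(m_k)\le4^{s_k}$.

For each $m$, use the largest level allowed by Theorem 4.1. At $m=m_k$, the risk is at most $e^{-\tau(m)}$. For every large $m$, the bound $a_s\ge1/(4s^2)$ gives $n\ge c\sqrt m/\log^2m$. In particular, $N/2$ eventually exceeds any fixed polynomial in $m$. □

## 5 Lower Bound Analysis

Let $\theta$ be uniform on $[0,1]$. The Bayes risk is an average over the public randomness, so we may fix that randomness. Write $I=I(\theta;Y_1,\dots,Y_m)$. Since the Gaussian maximizes entropy for a given second moment,
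$$\mathbb E|\hat\theta-\theta|^2\ge\frac{e^{-2I}}{2\pi e}.$$
It therefore suffices to bound $I$.

We will reveal side information $G$ that, given $\theta$, is independent of the machines' samples and coins. The chain rule gives
$$I\le I(\theta;G)+\sum_iI(\theta;Y_i\mid G,Y_{<i}).\tag{4}$$
For one-shot protocols, the $i$th summand is at most $I(\theta,Y_{<i};Y_i\mid G)=I(\theta;Y_i\mid G)$.

### 5.1 Sequential Protocols

**Lemma 5.1.** Suppose $D(f)<\infty$, and let $d_n=I(\theta;X_1,\dots,X_n)/n$. Then $d_n\le D(f)$ and $d_n\to0$. Every sequential protocol satisfies, for all $n\ge1$,
$$I\le nd_n+\sum_i\min\{d_n,\ 2^{b_i}/n\}.$$

*Proof.* The samples are conditionally i.i.d., so the increments $I(\theta;X_{n+1}\mid X_1,\dots,X_n)$ are nonincreasing. Hence this increment is at most $d_n$, and $d_n\le D(f)$.

For $\theta_L=\lfloor2^L\theta\rfloor$, conditional independence gives
$$nd_n\le L\log2+n\big(D(f)-I(\theta_L;X_1)\big).$$
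The dyadic partitions generate the Borel sets, so $I(\theta_L;X_1)\to D(f)$ as $L\to\infty$. This proves $d_n\to0$.

Let $G$ consist of $n$ fresh samples. Then $I(\theta;G)=nd_n$, and
$$I(\theta;Y_i\mid G,Y_{<i})\le I(\theta,Y_{<i};X_i\mid G)=I(\theta;X_i\mid G)\le d_n.$$

For the other bound, fix $\theta$ and $Y_{<i}$. Let $p$ be the distribution of $Y_i$ on its $K=2^{b_i}$ symbols. Run machine $i$'s rule on each fresh sample with fresh coins, and let $C_y\sim\mathrm{Bin}(n,p_y)$ count the outputs equal to $y$. Use Laplace's predictor $\hat p_y=(C_y+1)/(n+K)$. Since $\mathbb E[1/(C_y+1)]\le1/((n+1)p_y)$, Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le\log\sum_yp_y^2\,\mathbb E\frac1{\hat p_y}\le\log\frac{n+K}{n+1}\le\frac Kn.$$
The predictor uses only $G$, $Y_{<i}$ and independent coins. Its average divergence therefore bounds $I(\theta;Y_i\mid G,Y_{<i})$. Now apply (4). □

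**Corollary 5.1.** Theorems 1.1(b) and 1.2(a) hold, and sequential protocols have $\mathcal E(B)=O(B/\log B)$.

*Proof.* For bounded message lengths, $n=\lceil\sqrt B\rceil$ gives $I=O(\sqrt B)$ uniformly on $\mathcal F$. Corollary 4.1 matches this.

In the setting of Theorem 1.2(a), take $n=\lceil a\sqrt m\rceil$ for a fixed $a>0$. Then $I\le(n+O(\sqrt m))d_n+O(m/n)$, so $\limsup I/\sqrt m=O(1/a)$. Let $a\to\infty$.

For arbitrary lengths, take $n=\lceil B^{3/4}\rceil$. The term $nd_n$ and the machines with $2^{b_i}\le\sqrt B$ contribute $O(B^{3/4})$. There are at most $2B/\log_2B$ other machines, each contributing at most $D(f)$. □

### 5.2 One-Shot Protocols With Arbitrary Message Lengths

The factor $2^{b_i}$ makes Lemma 5.1 weak for long messages. We now choose side information that measures each frequency in proportion to the protocol's own use of it.

For $j\in\mathbb Z$, let $M_j$ and $\kappa_j$ be the supremum and infimum of $f$ on $[j-1,j+1]$. Assume $0<\kappa_j\le M_j<\infty$. Expand
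$$f(z)=\sum_{\nu\in\mathbb Z}\phi_{j\nu}e^{-\mathrm i\pi\nu z}\quad\text{in }L^2[j-1,j+1].$$
Parseval's identity gives $\sum_\nu|\phi_{j\nu}|^2\le M_j^2$. Define
$$\Lambda_j=\frac{M_j^2}{\kappa_j},\qquad t_j=\frac1{\kappa_j}\sum_{|\nu|>B^{1/3}}|\phi_{j\nu}|^2\le\Lambda_j.$$

**Theorem 5.1.** *For such a density, every one-shot protocol with budget $B$ and every finite $S\subset\mathbb Z$ satisfy*
$$I\le\log B+C\sum_{j\in S}\big(\sqrt{Bt_j}+\Lambda_j\big)+m\sum_{j\notin S}M_j,$$
*where $C$ is an absolute constant.*

*Proof.* Give the coordinator $\lfloor X_i\rfloor$ for free along with $Y_i$. Let $Q_{iy}(x)=\Pr[Y_i=y\mid X_i=x]$, and set
$$p_{iyj}(\theta)=\int_j^{j+1}Q_{iy}(x)f(x-\theta)\,dx,\qquad v_{iyj}=\int_j^{j+1}Q_{iy}(x)\,dx.$$
We omit terms with $v_{iyj}=0$. Note that $\sum_yv_{iyj}=1$ and $\kappa_jv_{iyj}\le p_{iyj}\le M_jv_{iyj}$.

Apply (4) to the enlarged messages, and bound KL divergence by $\chi^2$ divergence. This gives
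$$I\le I(\theta;G)+\sum_j\Delta_j,\qquad \Delta_j=\sum_{i,y}\mathbb E\frac{\operatorname{Var}(p_{iyj}\mid G)}{\mathbb E[p_{iyj}\mid G]}.\tag{5}$$
Since $p_{iyj}^2\le M_jv_{iyj}p_{iyj}$, we always have $\Delta_j\le mM_j$. We use this for $j\notin S$.

Now fix $j\in S$, and drop it from the notation for $p$, $v$ and $\phi$. For any functions $\hat p_{iy}$ of $G$,
$$\Delta_j\le\sum_{i,y}\frac{\mathbb E|p_{iy}-\hat p_{iy}|^2}{\kappa_jv_{iy}}.\tag{6}$$
Define
$$c_{iy}(\nu)=\int_j^{j+1}Q_{iy}(x)e^{-\mathrm i\pi\nu x}dx,\qquad w_\nu=\frac1m\sum_{i,y}\frac{|c_{iy}(\nu)|^2}{v_{iy}}.$$
Then $|c_{iy}(\nu)|\le v_{iy}$ and $w_\nu\le1$. For $\theta\in[0,1]$,
$$p_{iy}(\theta)=\sum_\nu\phi_\nu c_{iy}(\nu)e^{\mathrm i\pi\nu\theta}.\tag{7}$$
This series converges absolutely by Cauchy–Schwarz. Frequencies with $w_\nu=0$ do not contribute, and we omit them.

**The side information.** A *probe* for cell $j$ is generated as follows. Draw a uniform machine index $i$ and an independent uniform $U\in[0,2)$. Let $V\in[j,j+2)$ be congruent to $\theta+U$ modulo $2$. If $V<j+1$, let $Y'$ be the output of machine $i$'s rule on input $V$, using fresh coins. Otherwise let $Y'=\varnothing$. The probe reveals $(i,U,Y')$.

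Let $G$ consist of $\theta_0=\lfloor B\theta\rfloor/B$ and, for each $j\in S$,
$$L_j=\big\lfloor m\sqrt{t_j/B}\big\rfloor$$
probes generated with independent randomness. In a probe, $(i,U)$ is independent of $\theta$ and of the other probes. Each probe therefore adds at most
$$H(Y'\mid i)\le\frac1m\sum_i\log(2^{b_i}+1)\le\frac{2B}m$$
to the information about $\theta$. Hence
$$I(\theta;G)\le\log B+2\sum_{j\in S}\sqrt{Bt_j}.\tag{8}$$

**Estimating one frequency.** For a probe for cell $j$, put
$$\zeta_\nu=\frac{2e^{-\mathrm i\pi\nu V}\,\overline{c_{iY'}(\nu)}}{v_{iY'}\,w_\nu},$$
with $\zeta_\nu=0$ if $Y'=\varnothing$. Given any $\theta$, the variable $V$ is uniform on $[j,j+2)$. Thus the triples $(i,V,Y')$, and hence all the $\zeta_\nu$, are jointly independent of $\theta$. Direct computation gives
$$\mathbb E\zeta_\nu=\frac1m\sum_{i,y}\frac{|c_{iy}(\nu)|^2}{v_{iy}w_\nu}=1,\qquad \mathbb E|\zeta_\nu|^2=\frac2{w_\nu}.$$
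Moreover, $e^{\mathrm i\pi\nu\theta}\zeta_\nu$ can be computed from the probe, because $e^{\mathrm i\pi\nu(\theta-V)}=e^{-\mathrm i\pi\nu U}$.

Let $A_\nu$ be the average of $\zeta_\nu$ over the $L_j$ probes, with $A_\nu=0$ if $L_j=0$. In either case, $e^{\mathrm i\pi\nu\theta}A_\nu$ is a function of $G$ and
$$\mathbb E|A_\nu-1|^2\le\frac4{(L_j+1)w_\nu}.\tag{9}$$

**Predicting the messages.** Let $K=B^{1/3}$ and $K'>K$. Define $\hat p_{iy}$ by replacing $e^{\mathrm i\pi\nu\theta}$ in (7) with:

- $e^{\mathrm i\pi\nu\theta_0}$ for $|\nu|\le K$;
- $e^{\mathrm i\pi\nu\theta}A_\nu$ for $K<|\nu|\le K'$;
- $0$ for $|\nu|>K'$.

By Cauchy–Schwarz, the squared error from $|\nu|\le K$ is at most
$$v_{iy}^2(\pi K/B)^2(2K+1)M_j^2\le3\pi^2v_{iy}^2M_j^2/B.$$
Dividing by $\kappa_jv_{iy}$ and summing over $i,y$ gives at most $3\pi^2\Lambda_j$, since $m\le B$.

The error from $|\nu|>K$ is a Fourier series in $\theta$ whose coefficients are independent of $\theta$. Condition on the coefficients, enlarge the integral over $\theta$ from $[0,1]$ to $[0,2]$, and apply Parseval's identity. By (9), the limit of its mean square as $K'\to\infty$ is at most
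$$\frac8{L_j+1}\sum_{|\nu|>K}\frac{|\phi_\nu|^2|c_{iy}(\nu)|^2}{w_\nu}.$$
Divide by $\kappa_jv_{iy}$ and sum over $i,y$. The factor $w_\nu$ cancels, leaving at most
$$\frac{8mt_j}{L_j+1}\le8\sqrt{Bt_j}.$$

By (6) and $|a+b|^2\le2|a|^2+2|b|^2$, we obtain $\Delta_j\le6\pi^2\Lambda_j+16\sqrt{Bt_j}$. Combining this with (5) and (8) proves the theorem. □

**Corollary 5.2.** Theorem 1.1(a) holds for $\alpha>1$, and Theorem 1.2(b) holds.

*Proof.* For polynomial tails, uniformly on $\mathcal F$,
$$M_j\le\Lambda_j\le C(1+|j|)^{-1-\alpha}.\tag{10}$$
For the normal reference density, $M_j\le\Lambda_j\le Ce^{-j^2/4}$. Thus $\sum_j\sqrt{\Lambda_j}$ is uniformly bounded when $\alpha>1$. Letting $S$ increase to $\mathbb Z$ gives
$$I\le\log B+C+C\sqrt B\sum_j\sqrt{t_j}=O(\sqrt B),$$
which Corollary 4.1 matches.

For fixed $f$, each $t_j$ tends to zero as $B\to\infty$. Dominated convergence then gives $I=o(\sqrt B)$. □

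## 6 Cauchy And Heavier-Tailed Distribution Analysis

The series $\sum_j\sqrt{\Lambda_j}$ first diverges at Cauchy tails. We now show that this divergence reflects a real gain. Different parts of the tail can oscillate at different frequencies, and a machine can tell which part contains its sample.

### 6.1 The Lower Bound

**Lemma 6.1.** The upper bounds on $\mathcal E(B)$ in Theorem 1.1(a) hold for $\alpha\le1$.

*Proof.* Theorem 5.1 with $S=\{j:|j|\le J\}$, together with (10), gives
$$I\le\log B+C\sqrt B\sum_{1\le j\le J}j^{-(1+\alpha)/2}+CmJ^{-\alpha}.\tag{11}$$
For $\alpha=1$, take $J=B$.

For $\alpha<1$, choose $\beta>0$ with $(1+\beta)/2<1/(1+\alpha)$. Call a message short if $2^{b_i}\le B^\beta$. By conditional independence, $I$ is at most the information in the short messages plus the information in the others. Lemma 5.1, with $n=\lceil B^{(1+\beta)/2}\rceil$, bounds the former by $O(B^{(1+\beta)/2})$.

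There are $O(B/\log B)$ other messages. Apply (11) to them with $J=(B/\log^2B)^{1/(1+\alpha)}$. Both main terms are $O(J\log B)$, which is the claimed order. □

### 6.2 The Window Protocol

Fix the $n$ frequencies of Lemma 4.1. Partition $\{1,\dots,n\}$ into sets $S_1,\dots,S_J$ of sizes $n_j$, and divide each $S_j$ into blocks of size $k$. Let $W_1,\dots,W_J$ be disjoint intervals of length $\ell$, called *windows*. Let $0<\gamma_j\le g(0)$, and set
$$\mu_j=\ell\gamma_j,\qquad u_j=\frac{4n_j^{3/2}}{k\mu_j},\qquad H=\max_j\frac{n_j^2}{k\mu_j}.$$

> **Data:** The windows and blocks above, and one sample per machine.
>
> 1. If $X_i$ lies in no window, machine $i$ sends a null message, and $R_i=\varnothing$.
> 2. If $X_i\in W_j$, it draws a uniform block $R_i\subseteq S_j$ and a uniform $r_i\in\{0,1\}$. It sends these, together with conditionally independent signs $Y_{il}$, $l\in R_i$, with means $\cos(\omega_lX_i-r_i\pi/2)$.
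> 3. For $l\in S_j$, the coordinator sets $T_l=\frac{u_j}m\sum_{i:\,l\in R_i}\mathrm i^{\,r_i}Y_{il}$. It returns (2).
>
> **Algorithm:** Window Protocol

Each message fits in $k+\lceil\log_2(n+1)\rceil+1$ bits.

**Lemma 6.2.** Let $n$ be large, and suppose that $\ell\ge2^{-n}$ and all $\mu_j\ge2^{-n}$. Suppose that for the true $\theta\in[0,1]$, some $\rho\in[0,2]$, and every $j$,
$$f(x-\theta)=\rho g(x-\theta)+\gamma_j\psi_{S_j}(x-\theta)\le A\gamma_j\qquad(x\in W_j).$$
Then $\Pr[|\hat\theta-\theta|\ge1/N]\le2N^3\exp(-cmn/H)$, where $c>0$ depends only on $A$.

*Proof.* For $l\in S_j$, property 1 and (1) give
$$\mathbb ET_l=\frac{2\sqrt{n_j}}{\mu_j}\int_{W_j}e^{\mathrm i\omega_lx}f(x-\theta)\,dx=e^{\mathrm i\omega_l\theta}+O\big(\sqrt n\,(2/5)^n\big).$$
Hence $|\mathbb E\xi(t)|\le\eta n/8$ for large $n$.

Fix $t$. Up to an additive constant, $\xi(t)$ is the average of $m$ independent copies of a variable $V$. This variable is zero outside the windows. On $W_j$, it equals $u_j\sum_{l\in R}v_lY_l$, where $v_l=\operatorname{Re}(\mathrm i^{\,r}e^{-\mathrm i\omega_lt})\in[-1,1]$.

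We may suppose that $r$ and a block for each window are drawn in advance. Given these choices, every sign pattern $y$ satisfies
$$\Pr[X\in W_j,\,Y=y]\le\frac{A\gamma_j}{2^k}\int_{W_j}\prod_{l\in R}\big(1+y_l\cos(\omega_lx-r\pi/2)\big)dx\le\frac{2A\mu_j}{2^k}.$$
Indeed, the constant term of the product integrates to $\ell$. The other terms contribute at most $2\cdot2^k/10^n\le\ell$.

For independent uniform signs $y_l$, the sum $U=\sum_{l\in R}v_ly_l$ is sub-Gaussian with variance proxy $k$. Thus $\mathbb E[U^2e^{|U|/\sqrt k}]\le Ck$. Since $k\le n_j$, we have $u_j\sqrt k\le4H$. For $|\lambda|\le1/(4H)$, it follows that
$$\mathbb E[V^2e^{|\lambda V|}]\le2AC\sum_j\mu_ju_j^2k=32AC\sum_j\frac{n_j^3}{k\mu_j}\le C'Hn.$$

Using $e^x\le1+x+x^2e^{|x|}$, we get $\mathbb Ee^{\lambda(V-\mathbb EV)}\le\exp(C'\lambda^2Hn)$. Chernoff's bound, with $|\lambda|$ a small constant times $1/H$, gives
$$\Pr[|\xi(t)-\mathbb E\xi(t)|>\eta n/8]\le2e^{-cmn/H}.$$
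A union bound over $\Gamma$ and Lemma 4.2 complete the proof. □

To build the densities, observe that if $P$ is continuous and $|P|\le\varepsilon g/2$, then
$$f=\Big(1-\int P\Big)g+P\tag{12}$$
is a continuous member of $\mathcal F$.

**Theorem 6.1.** *Theorem 1.1(a) holds for $\alpha\le1$.*

*Proof.* By Lemma 6.1, only the construction remains. Take
$$W_j=[4j,4j+1],\qquad\gamma_j=\mu_j=\frac{\varepsilon g(4j+2)}4\asymp j^{-1-\alpha}.$$
Let $k=\lceil\log_2B\rceil$ and $m=\lfloor B/(3k)\rfloor$. For a small constant $c_1\in(0,1)$, set
$$n_j=k\big\lfloor c_1\sqrt{B\mu_j}/k\big\rfloor.$$
Let $J$ be the last index with $n_j>0$. Then $J\asymp(B/\log^2B)^{1/(1+\alpha)}$, and
$$n=\sum_{j=1}^Jn_j\asymp\sqrt B\sum_{j=1}^Jj^{-(1+\alpha)/2}$$
has the order claimed in Theorem 1.1(a). For large $B$ we have $n<B$, so each message fits in $3k$ bits. Also $\mu_j\ge1/B\ge2^{-n}$ for $j\le J$.

Choose continuous cutoffs $0\le\chi_j\le1$, equal to $1$ on $[4j-1,4j+1]$ and supported on $[4j-2,4j+2]$. Define $f$ by (12) with $P=\sum_{j\le J}\gamma_j\chi_j\psi_{S_j}$. Because $g$ has polynomial tails, Lemma 6.2 applies to every $\theta\in[0,1]$, with $A$ depending only on $g$ and $\varepsilon$.

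Finally, $H\le c_1^2B/k\le4c_1^2m$. For small enough $c_1$, the failure probability is at most $2N^{-2}$. The risk is therefore at most $3N^{-2}\le e^{-n}$. □

## Appendix

### A The Two-Round Protocol

We complete Theorem 1.1(c) by matching Corollary 5.1. The first round locates $\theta$ well enough for the second to use many narrow windows.

Let $n$ be large, $n'=\lceil\log n\rceil$, $\gamma=\varepsilon g(5)/4$, and $\ell=1/(5n)$. Let $\tilde\psi$ be the function $\psi_{\{1,\dots,n'\}}$ built from the frequencies for $n'$, and let $\omega_1,\dots,\omega_n$ be the frequencies for $n$. Put $z_j=4+(j-1)/n$. Choose continuous cutoffs with values in $[0,1]$ such that:

- $\chi_0=1$ on $[0,2]$, and $\chi_0$ is supported on $[-1,3]$.
- For $1\le j\le n$, $\chi_j=1$ on $[z_j+\ell,z_j+4\ell]$, and $\chi_j$ is supported on $[z_j,z_j+5\ell]$.

Define $f$ by (12) with
$$P(z)=\gamma\chi_0(z)\tilde\psi(z)+\gamma\sum_{j=1}^n\chi_j(z)\cos\omega_jz.$$
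Then $f\le A\gamma$ for the constant $A=2g(0)/\gamma$. Each round uses $m_0=\lceil C_1n\rceil$ fresh machines, where $C_1$ is a large constant.

**Round 1.** Run the window protocol with the $n'$ frequencies, the single window $[1,2]$, and $k=n'$. Here $H=n'/\gamma$. By Lemma 6.2, its output $\theta_1$ satisfies $|\theta_1-\theta|<100^{-n'}\le\ell$, except with probability $2\cdot100^{3n'}e^{-c\gamma m_0}$.

**Round 2.** Run the window protocol with $k=1$, $S_j=\{j\}$, and
$$W_j=\theta_1+[z_j+2\ell,z_j+3\ell].$$
Note that $\psi_{\{j\}}(z)=\cos\omega_jz$. Conditional on any successful first round, $\chi_j(x-\theta)=1$ for $x\in W_j$. So Lemma 6.2 applies with $H=5n/\gamma$. The output is within $1/N$ of $\theta$, except with probability $2N^3e^{-c\gamma m_0/5}$.

For large $C_1$, both failure probabilities are at most $N^{-2}$, so the risk is at most $3N^{-2}\le e^{-n}$. Each message has $O(\log n)$ bits, and the total is $O(n\log n)$. Taking $n=\lfloor c_2B/\log B\rfloor$ for a small constant $c_2$ proves Theorem 1.1(c). □
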